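# How Many Trajectory Groups Does a Set of Covariate Histories Identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider normal mixtures of polynomial trajectories, observed at $T$ ages, with a time-dependent covariate whose effect depends on the group. For every set of covariate histories with integer values bounded by $q$, we determine the number of identifiable groups up to a factor $(qT)^{O(T)}$. It is either infinite or given by $\det(I+X^\top X)$, where $X$ lists the distinct histories. For fixed $T$, we also show that $N$ rational histories in general position identify at least $c_TN^{T+1}$ groups, whatever the size of their values.

**Keywords:** Identifiability, Finite Mixture Models, Time-Dependent Covariates, Discrete Tomography.

## 1 Introduction

In a mixture of regressions, group labels are not observed. Subjects with different covariates may therefore reveal different parts of the group parameters without revealing which parts belong together. Whether this can happen depends on the number of groups.

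Yakowitz and Spragins ([21]) proved that finite Gaussian mixtures are identifiable. Hennig ([12]) showed that mixtures of regressions need not be, and gave a sufficient condition in terms of covering the design by hyperplanes. Noel and Schiltz ([17]) studied the trajectory model of Nagin ([16]) with covariates. Their Proposition 4 gives rank conditions which do not restrict the number of groups, and its proof recovers the coefficients from known memberships. Their examples have two groups, two waves, linear trajectories and one covariate. We ask how many groups such a design supports when memberships are unknown.

As we shall see, this is a question about the X-rays of a finite measure. For $N$ distinct histories, the argument of Rényi ([18]) and Heppes ([13]) shows that fewer than $N$ groups are identifiable. Alpers and Larman ([2]) constructed ambiguous lattice sets of polynomial size. The best lower bound known to us is due to Alpers ([1]). For rational histories, it gives identifiability up to $N^2/9-O(N\log N)$ groups.

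In this paper, we find the threshold for every integer design up to a factor $(qT)^{O(T)}$ (Theorem 2). For instance, if a binary status may change at most $\rho T$ times, with $0<\rho\le1/2$, the threshold is $2^{h(\rho)T^2+O(T\log T)}$, where $h$ is the binary entropy. The earlier bounds give only $2^{O(T)}$. For fixed $T$ and nondegenerate rational designs, we raise the exponent $2$ of Alpers to $T+1$ (Theorem 3).

Section two defines the model. Section three reduces identifiability to geometry and gives first bounds. Section four contains the main theorems and an exact solution for two waves.

## 2 Finite Mixture Models with a covariate

Subjects are observed at distinct ages $a_1,\dots,a_T$. Subject $i$ has a covariate history $w_i=(w_{i1},\dots,w_{iT})$ and belongs to group $k$ with probability $\pi_k$. In that group,

$$Y_{it}=\sum_{j=0}^{s}\beta^k_ja_t^j+\delta^kw_{it}+\varepsilon^k_{it},\tag{1}$$

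where $s<T$ and the errors are independent $\mathcal N(0,\sigma_k^2)$ variables. This is model (11) of [17] with common ages and one covariate.

The *design* is the set $\mathcal W\subset\mathbb R^T$ of distinct histories, and $N=|\mathcal W|\geq1$. The mixing distribution $J$ gives mass $\pi_k$ to $(\beta^k,\delta^k,\sigma_k)$.

Let $\kappa=\kappa(\mathcal W)$ be the least $K$ for which two different mixing distributions, each with at most $K$ atoms, give the same law of $Y$ for every history in $\mathcal W$. We put $\kappa=\infty$ if there is no such $K$. Thus the model with at most $K$ groups is identifiable, at all parameter values, exactly when $K<\kappa$.

Let $\mathcal P_s\subseteq\mathbb R^T$ be the space of value vectors, at the ages $a_t$, of polynomials of degree at most $s$. We replace $\beta$ by its value vector $\alpha\in\mathcal P_s$. The mean of a group under history $w$ is then $\alpha+\delta w$.

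We use three characteristics of a design.

- $D=\det(I+X^\top X)$, where $X$ has one row $(1,w)$ for each $w\in\mathcal W$.
- $\tau$ is the number of threshold functions on $\mathcal W$, that is, of sign patterns of affine functions that vanish nowhere on $\mathcal W$.
- $\nu$ is the least number of histories lying outside an affine hyperplane of $\mathbb R^T$.

## 3 Identifiability

Finite mixtures of multivariate normal laws are identifiable ([21]). Hence $J$ and $J'$ give the same law under history $w$ if and only if they have the same image under

$$(\alpha,\delta,\sigma)\mapsto(\alpha+\delta w,\sigma).\tag{2}$$

Put $v_w=(-w,1)\in\mathbb R^{T+1}$. A *switching measure* is a nonzero, finitely supported signed measure on $\mathbb R^{T+1}$ that gives mass zero to every line parallel to any of the $v_w$, $w\in\mathcal W$.

**Proposition 1.** *If some history lies outside $\mathcal P_s$, then $\kappa=\infty$. Otherwise, $\kappa$ is the least $K$ for which some switching measure has at most $K$ atoms of each sign.*

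*Proof.* If $w\notin\mathcal P_s$, the map (2) is injective. Suppose now that $\mathcal W\subset\mathcal P_s$, so that the fibres of (2) are lines parallel to $v_w$. If $J\ne J'$ give the same laws, the restriction of $J-J'$ to a suitable value of $\sigma$ is a switching measure. Its positive atoms come from $J$ and its negative atoms from $J'$.

Conversely, restrict a switching measure to a coset of $\operatorname{span}\{v_w\}$ on which it is nonzero, and translate it into $\mathcal P_s\times\mathbb R$. Its positive and negative parts have equal mass. Normalizing them and taking $\sigma=1$ gives $J$ and $J'$. □

From now on we assume $\mathcal W\subset\mathcal P_s$. This always holds when $s=T-1$, as in the covariate examples of [17].

The next result uses two familiar devices of discrete tomography: extreme points, and products of binomials (Hajdu and Tijdeman [11]).

**Theorem 1.** *We have $\tau/2\le\kappa\le2^{N-1}$, with equalities if the histories are affinely independent. Moreover, $\kappa$ is at most the number of distinct subset sums of the $v_w$. For integer histories, $\kappa\le D$.*

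*Proof.* Lower bound. Threshold functions correspond to the chambers of the arrangement of hyperplanes $v_w^\perp$. Let $z$ be an atom of a switching measure. For each $w$, fix another atom $z+t_wv_w$. If a linear form $\xi$ attains its maximum over the support at $z$ only, then $t_w\,\xi\cdot v_w<0$ for all $w$. So $z$ determines the chamber of $\xi$. Every chamber contains a form with a unique maximizer, hence there are at least $\tau$ atoms.

Upper bound. For each $S\subseteq\mathcal W$, place mass $(-1)^{|S|}$ at $\sum_{w\in S}v_w$. Pairing $S$ with $S\triangle\{w\}$ shows that lines parallel to $v_w$ have mass zero. The measure is nonzero, because a generic linear form is maximized by only one $S$. It has at most $2^{N-1}$ atoms of each sign. For affinely independent histories, $\tau=2^N$.

For integer histories, the atoms are integer points of the zonotope $\sum_w[0,v_w]$. By Stanley's formula ([19]), the number of such points is $\sum_S g(S)$. Here $S$ runs over the linearly independent sets of rows of $X$, $g(S)$ is the greatest common divisor of the maximal minors of $X_S$, and $g(\emptyset)=1$. By Cauchy–Binet, $g(S)\le\det(X_SX_S^\top)$. Finally,

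$$\sum_S\det(X_SX_S^\top)=\det(I+XX^\top)=D.\tag{3}$$

□

In particular, when $s=T-1$, no rank condition makes (1) identifiable for all $K$.

## 4 The number of identifiable groups

### 4.1 Covariates with bounded integer values

**Theorem 2.** *There is an absolute constant $C$ such that, for all $T\ge2$, $q\ge1$ and every design $\mathcal W\subseteq\{-q,\dots,q\}^T$,*

$$\frac{\det(I+X^\top X)}{(qT)^{CT}}\ \le\ \kappa(\mathcal W)\ \le\ \det(I+X^\top X).$$

Thus $\log\kappa\sim\log D$ whenever $\log D$ is large compared with $T\log(qT)$.

The factor is optimal up to the value of $C$. A Hadamard matrix of order $T+1$ yields $T+1$ affinely independent histories in $\{0,q\}^T$ with $D\ge(T+1)^{T+1}(q/2)^{2T}$, whereas $\kappa=2^T$.

By Theorem 1, it is enough to bound $\tau$ from below. For the whole Boolean cube this was done by Zuev ([22]) and by Kahn, Komlós and Szemerédi ([15]). For its polynomial lifts, see Baldi and Vershynin ([4]) and Anthony ([3]). We need a bound for arbitrary sets of histories, which is Proposition 4 below. Its proof combines incidence bounds with successive projections, as in Beck ([6]), but loses only a polynomial factor at each projection.

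We work with *configurations*, which consist of:

- a lattice $\Lambda$ spanning a real vector space $V$;
- a finite set $A\subset\Lambda$ of nonzero, pairwise nonproportional vectors;
- a subspace $F$ spanned by lattice vectors, such that $A\cup F$ spans $V$.

Put $m=\dim V/F$. A *basis* is an $m$-subset of $A$ whose image is a basis of $V/F$. Let $b$ be the number of bases. Let $\Delta$ be the largest index in $\Lambda/(\Lambda\cap F)$ of a subgroup generated by a basis.

Let $r(A)$ be the number of chambers cut in $V^*$ by the hyperplanes $x^\perp$, $x\in A$. For $v\in A$, let $A/v$ be the image of $A\setminus\{v\}$ in $V/\mathbb Rv$, with one vector kept from each class of proportional vectors. The following inequality is known (Fukuda, Tamura and Tokuyama [10]).

**Proposition 2.** $\sum_{v\in A}r(A/v)\le(\dim V)\,r(A)$.

*Proof.* The left side is the number $f(A)$ of faces of codimension one. Adding $v^\perp$ to the arrangement of $A'=A\setminus\{v\}$ gives $r(A)=r(A')+r(A/v)$. It creates $r(A/v)$ such faces inside $v^\perp$. Each old face that it splits yields a different face of codimension one in the arrangement of $A/v$. Hence

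$$f(A)\le f(A')+r(A/v)+f(A/v),$$

and induction on $|A|$ gives the claim. □

Suppose that $m\ge2$, and let $B$ be a uniformly random basis. Write $p_x=\Pr(x\in B)$, so that $\sum_xp_x=m$. Huh, Schröter and Wang ([14], Theorem 5 of the arXiv version) proved that, for distinct elements of any matroid of rank $m$,

$$\Pr(x,y\in B)\Pr(x,y\notin B)\le2\left(1-\tfrac1m\right)\Pr(x\in B,y\notin B)\Pr(x\notin B,y\in B).$$

Since these four probabilities sum to one, it follows that

$$\Pr(x,y\in B)\le2p_xp_y.\tag{4}$$

A *line* $L$ of the configuration is the set of all elements of $A$ in a plane spanned by two elements that are independent modulo $F$. Any two elements of $L$ span this plane. Therefore $\Pr(x,y\in B)$ has the same value $P_L>0$ for all distinct $x,y\in L$. The expected number of ordered pairs of distinct elements of $B\cap L$ is

$$E_L=|L|(|L|-1)P_L.$$

**Proposition 3.** *There is an absolute constant $c_0$ such that the following hold.*

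*(a) $\sum_{|L|\ge3}E_L\le8m$.*

*(b) If $R\ge2$ is an integer and $|L|^2P_L\le R^{-2}$ for all lines, then $\sum_{|L|>R}E_L\le c_0m^2/R$.*

Part (a) is a version for random bases of the quantitative Sylvester–Gallai theorem (Dvir, Saraf and Wigderson [8]). We prove it with the scaling of Barthe ([5]) and Forster ([9]), which Dvir and Hu ([7]) also applied to Sylvester–Gallai problems.

*Proof.* (a) Discard the elements of $A\cap F$, which lie in no basis and on no line. Identify $\Lambda/(\Lambda\cap F)$ with $\mathbb Z^m$ and write $\bar x$ for the image of $x$. For $t\in\mathbb R^A$, put

$$S(t)=\sum_xe^{t_x}\bar x\bar x^\top,\qquad\varphi(t)=\log\det S(t)-\sum_xp_xt_x.$$

Cauchy–Binet gives $\log\det S(t)\ge\max_B\sum_{x\in B}t_x$, so $\varphi\ge0$. Minimizing $\varphi(t)+\epsilon|t|^2$ and letting $\epsilon\to0$ gives points at which $\nabla\varphi$ tends to zero.

The vectors $y_x=e^{t_x/2}S(t)^{-1/2}\bar x$ satisfy $\sum_x y_xy_x^\top=I$ and $\partial\varphi/\partial t_x=|y_x|^2-p_x$. Passing to a subsequential limit, we obtain vectors with

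$$|y_x|^2=p_x>0,\qquad\sum_{x,x'}\langle y_x,y_{x'}\rangle^2=m,$$

such that those belonging to one line span at most a plane.

Let $u_x=y_x/|y_x|$, and let $|L|=\ell\ge3$. The matrix $\sum_{x\in L}u_xu_x^\top$ has trace $\ell$ and rank at most two. Hence

$$\sum_{x\ne x'\in L}\langle u_x,u_{x'}\rangle^2\ge\frac{\ell^2}2-\ell\ge\frac{\ell(\ell-1)}4.$$

By (4), $E_L\le8\sum_{x\ne x'\in L}\langle y_x,y_{x'}\rangle^2$. A pair lies on at most one line, so summation proves (a).

(b) We use the theorem of Szemerédi and Trotter ([20]). Given $n$ points of a real projective space and $k\ge2$, at most $c(n^2/k^3+n/k)$ lines contain $k$ or more of them, where $c$ is absolute.

Let $A_j=\{x:p_x\ge2^{-j}\}$, $n_j=|A_j|$ and $\theta_j=2^{-j}n_j$. Then $\sum_j\theta_j\le2\sum_xp_x=2m$.

Give $L$ the level $j$ for which $2^{-j}\le\sqrt{P_L/2}<2^{1-j}$. Then $P_L<8\cdot4^{-j}$, and the hypothesis gives $|L|\le2^j/R$. By (4), at most one element of $L$ lies outside $A_j$. If $|L|>R$, the number $k=|L\cap A_j|$ therefore satisfies $R\le k\le2^j/R$ and $|L|(|L|-1)\le2k^2$.

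Group these lines according to $2^iR\le k<2^{i+1}R$. The contribution of level $j$ is at most

$$8\cdot4^{-j}\sum_{\substack{i\ge0\\2^iR\le2^j/R}}8c\left(\frac{n_j^2}{2^iR}+n_j2^iR\right)\le\frac{128c}{R}(\theta_j^2+\theta_j).$$

The sum over $j$ is at most $640\,c\,m^2/R$. □

**Proposition 4.** *There is an absolute constant $C_1$ such that, for $d\ge2$, every configuration with $\dim V\le d$ satisfies*

$$b\le d^{C_1m}\,\Delta^2\,r(A).$$

*Proof.* Take $c_0\ge1$ and put $R=\lceil4c_0\rceil d^2$. Choose $C_1$ such that $d^{C_1}\ge2dR^{32}$ for all $d\ge2$. We argue by induction on $m$. For $m\le1$ we have $b\le\max(1,|A|)\le r(A)$. Let $m\ge2$.

*First case: some line satisfies $|L|^2P_L>R^{-2}$.* Put $\ell=|L|$. Replace $F$ by $F+\operatorname{span}L$, keeping $A$ unchanged, and let $b'$ and $\Delta'$ refer to the new configuration. Then $P_L=b'/b$, so $b<R^2\ell^2b'$.

We claim that $\Delta\ge\ell\Delta'/4$. The plane of $L$ meets $\Lambda/(\Lambda\cap F)$ in a lattice, which we identify with $\mathbb Z^2$. Some pair in $L$ has index at least $\ell/4$ in it. This is trivial for $\ell\le4$. Otherwise, Bertrand's postulate gives a prime $p$ with $\ell/4\le p\le\ell-2$. Since $\mathbb F_p^2$ is covered by $p+1<\ell$ lines through the origin, some pair has determinant divisible by $p$, and this determinant is nonzero. Adjoining the pair to a basis that attains $\Delta'$ multiplies the two indices, which proves the claim.

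By induction,

$$b\le16R^2d^{C_1(m-2)}\Delta^2r(A)\le d^{C_1m}\Delta^2r(A).$$

*Second case: there is no such line.* By Proposition 3 and Markov's inequality, at least $b/2$ bases have both of the following properties:

- no pair lies on a line with more than $R$ elements;
- at most $32m$ ordered pairs lie on lines with at least three elements.

Write $\ell(v,x)$ for the size of the line through $v$ and $x$. Each such basis $B$ contains an element $v$ for which at most $32$ of the numbers $\ell(v,x)$, $x\in B\setminus\{v\}$, exceed two. For this element, $\prod_{x\in B\setminus\{v\}}(\ell(v,x)-1)\le R^{32}$.

For $v\in A\setminus F$, consider the configuration formed by $A/v$ and the images of $\Lambda$ and $F$, with parameters $m-1$, $b_v$ and $\Delta_v$. Indices cannot increase in a quotient, so $\Delta_v\le\Delta$. A basis of this configuration corresponds to $m-1$ lines through $v$. It lifts to a basis containing $v$ by choosing any element other than $v$ on each line. Therefore

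$$\sum_vb_v=\sum_B\sum_{v\in B}\ \prod_{x\in B\setminus\{v\}}\frac1{\ell(v,x)-1}\ \ge\ \frac b{2R^{32}}.$$

Induction and Proposition 2 give

$$b\le2R^{32}d^{C_1(m-1)}\Delta^2\sum_vr(A/v)\le d^{C_1m}\Delta^2r(A).$$

□

*Proof of Theorem 2.* Take $d=T+1$, $A=\{v_w\}$, $V=\operatorname{span}A$, $\Lambda=V\cap\mathbb Z^d$ and $F=0$. Then $r(A)=\tau$.

Every $v_w$ has squared length at most $Q=1+Tq^2$, and $\Lambda$ has covolume at least one. By Hadamard's inequality, $\Delta^2$ and every term of (3) are at most $Q^d$. Every independent set is contained in a basis, so (3) has at most $2^db$ nonzero terms. Consequently,

$$D\le2^dQ^db\le2^dQ^{2d}d^{C_1d}\,\tau.$$

Theorem 1 completes the proof. □

**Corollary 1.** *Let $\mathcal W$ consist of the binary histories that change value at most $j$ times, where $1\le j\le T-1$. Uniformly in $j$,*

$$\log_2\kappa=T\log_2\sum_{i=0}^j\binom{T-1}i+O(T\log T).$$

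*Proof.* Here $N=2\sum_{i\le j}\binom{T-1}i$. Take an affine hyperplane whose equation involves $w_t$, and a wave $t'$ adjacent to $t$. The mean number of changes in $\mathcal W$ is at least $(T-1)/T$. By symmetry, at least $N/T$ histories have $w_t\ne w_{t'}$.

Flipping $w_t$ keeps such a history in $\mathcal W$. This gives at least $N/(2T)$ disjoint pairs, none of which is contained in the hyperplane. Hence $\nu\ge N/(2T)$.

Choosing independent rows of $X$ one at a time and using (3), we get $D\ge\nu^{T+1}/(T+1)!$. On the other hand, $D\le(1+N)^{T+1}$ by Hadamard's inequality. Since $\log_2N\le T$, the result follows from Theorem 2. □

Taking $j=\lfloor\rho T\rfloor$ gives the entropy formula of the introduction. In contrast, if the status can only change from $0$ to $1$, there are $T+1$ affinely independent histories and $\kappa=2^T$.

### 4.2 Covariates with arbitrary rational values

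Now let $T$ be fixed and let the covariate be finely recorded. The number of chambers is $O_T(N^T)$, so the lower bound of Theorem 1 cannot exceed that order. An arithmetic argument gains a further power of $N$, without any dependence on $q$.

**Theorem 3.** *Let $d=T+1$. There is $\nu_0(T)$ such that every design $\mathcal W\subset\mathbb Q^T$ with $\nu\ge\nu_0(T)$ satisfies*

$$\kappa(\mathcal W)\ge\frac12\left(\frac{\nu}{d\,2^d}\right)^{T+1}.$$

For histories in general position, $\nu=N-T$. For $T=1$, the order $N^2$ is the theorem of Alpers ([1]), who obtains a better constant. His proof projects to the plane, balances the directions modulo $2$, and estimates the rank of a moment matrix. We follow his last two steps, but carry them out in dimension $d$.

**Proposition 5.** *Suppose that $\nu\ge1$, and let $g=\lceil\nu/(d2^{d-1})\rceil$. After a rational change of coordinates and a rescaling of the $v_w$, there are, for each $i\le d$, at least $g$ of these vectors that are integral and congruent to the $i$-th unit vector modulo $2$.*

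*Proof.* Removing fewer than $\nu$ of the $v_w$ leaves a spanning set. So we can choose $t=\lceil\nu/d\rceil$ disjoint bases.

Given a lattice $\Lambda\subset\mathbb Q^d$ of rank $d$, rescale the chosen vectors to be primitive in $\Lambda$. Let $\Phi(\Lambda)$ be the sum of the $2$-adic valuations of the $t$ determinants, computed in a basis of $\Lambda$. Choose $\Lambda$ to minimize this nonnegative integer.

Let $\Lambda'$ be a sublattice of index two, and suppose that $k$ chosen vectors lie outside it. On passing to $\Lambda'$, these vectors are doubled, the others are unchanged, and the covolume is doubled. Thus $\Phi(\Lambda')=\Phi(\Lambda)+k-t$, and so $k\ge t$.

Hence every hyperplane of $\Lambda/2\Lambda$ misses at least $t$ chosen vectors. Its complement has $2^{d-1}$ elements. It follows that the residue classes containing at least $t/2^{d-1}$ chosen vectors span $\Lambda/2\Lambda$. Select a basis among these classes. It lifts to a basis of $\Lambda$, because $GL_d(\mathbb Z)\to GL_d(\mathbb F_2)$ is onto. □

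*Proof of Theorem 3.* Take a switching measure with at most $2\kappa$ atoms. Apply to every coordinate a $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ that is injective on the coordinates of the atoms. Since $v_w$ is rational, this sends each line parallel to $v_w$ into such a line. We get a switching measure with rational support. Its masses solve a homogeneous linear system with integer coefficients, which then also has a nonzero rational solution. So there is a switching measure $\mu$ with $n\le2\kappa$ atoms, all of whose positions and masses are rational.

Use the coordinates of Proposition 5. For a multi-index $\gamma$, put $h_\gamma=\int z^\gamma d\mu$. Let $e$ be the least degree of a nonzero moment. The total mass is zero, and some polynomial of degree $n-1$ vanishes at all atoms but one. Hence $1\le e<n$. Consider the nonzero form

$$M(\xi)=\int(\xi\cdot z)^e\,d\mu(z)=\sum_{|\gamma|=e}c_\gamma\xi^\gamma,\qquad c_\gamma=\binom e\gamma h_\gamma.$$

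It vanishes on every $v_w^\perp$. Therefore $M=PG$, where $P$ is a product of $dg$ linear forms. For each $i$, exactly $g$ of them have the shape $\xi_i+2\lambda(\xi)$ with $\lambda$ integral.

Scale $\mu$ so that $G$ has coprime integer coefficients. Then $P$ and $G$ are nonzero modulo $2$, so some $c_\gamma$ is odd. Write $\operatorname{val}$ for the $2$-adic valuation. A term of $PG$ with exponent $\gamma_i<g$ must use the summand $2\lambda$ in at least $g-\gamma_i$ factors. Hence

$$\operatorname{val}(c_\gamma)\ge g-\gamma_i\qquad\text{for all }\gamma\text{ and }i.\tag{5}$$

Legendre's formula gives

$$0\le\operatorname{val}\binom e\gamma=\sum_{k\ge1}\left(\Big\lfloor\frac e{2^k}\Big\rfloor-\sum_i\Big\lfloor\frac{\gamma_i}{2^k}\Big\rfloor\right)\le d\log_2e.\tag{6}$$

Among the $\gamma$ of degree $e$ that minimize $\operatorname{val}(h_\gamma)$, let $\gamma^*$ be lexicographically least. As some $c_\gamma$ is odd, $\operatorname{val}(h_{\gamma^*})\le0$. Then (5) and (6) give

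$$\gamma^*_i\ge g-d\log_2n\qquad(1\le i\le d).\tag{7}$$

For multi-indices $0\le\eta,\eta'\le\gamma^*$, define

$$H_{\eta,\eta'}=\int z^\eta z^{\gamma^*-\eta'}d\mu=h_{\gamma^*+\eta-\eta'}.$$

This matrix is a sum of $n$ matrices of rank at most one. Its entries vanish when $|\eta|<|\eta'|$, so it is block triangular by degree.

Divide a diagonal block by $h_{\gamma^*}$. Its entries then have nonnegative valuation, and its diagonal entries are $1$. The entries with $\eta$ lexicographically smaller than $\eta'$ have positive valuation, by the choice of $\gamma^*$. The block is thus unitriangular modulo $2$. Hence $H$ is nonsingular, and

$$n\ge\prod_{i=1}^d(\gamma_i^*+1).\tag{8}$$

Choose $\nu_0$ so large that $d^2\log_2g\le g/2$ whenever $\nu\ge\nu_0$. Either $n\ge g^d$, or (7) gives $\gamma_i^*\ge g/2$ for all $i$ and (8) applies. In both cases, $2\kappa\ge n\ge(g/2)^d\ge(\nu/(d2^d))^d$. □

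For $T=1$, rationality cannot be dropped. The two sets of alternate vertices of a suitably rotated regular $2N$-gon give $N$ real histories with $\kappa=N$.

For the grid $\mathcal W=\{0,\dots,q\}^T$, we have $\nu\ge N/2$, and there are at most $(N+1)(qN+1)^T$ subset sums. Theorems 1 and 3 give

$$c_TN^{T+1}\le\kappa\le2N^{T+2}$$

with $c_T>0$. We do not know the exact exponent for fixed $T$.

**Numerical example**

As in [17], take two time points $1$ and $2$, linear trajectories and a common variance. Let the covariate be binary. By Theorem 1, $\kappa=2$ if it is constant in time and takes both values. Adding the history $(0,1)$ gives $\kappa=4$. We show that with all four histories, exactly seven groups are identifiable.

Consider two mixtures, whose groups are listed as $(\beta_0,\beta_1,\delta)$.

- The first gives weight $1/8$ to each of $\pm(1,0,-1)$, $\pm(-1,1,-1)$, $\pm(2,-1,-1)$ and $\pm(0,0,-1)$.
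- The second gives weight $1/8$ to each of $\pm(1,0,-2)$, $\pm(-1,1,0)$ and $\pm(2,-1,0)$, and weight $1/4$ to $(0,0,0)$.

Under either constant history, both have the mean vectors $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$ with weight $1/8$ each, and $(0,0)$ with weight $1/4$. Under the other two histories, $\pm(1,-1)$ replaces $\pm(1,1)$ in both. Hence $\kappa\le8$.

Suppose that a switching measure has at most seven atoms of each sign. The square has $\tau=14$ threshold functions. By the proof of Theorem 1, there are exactly 14 atoms, one for each chamber, and all are vertices of their convex hull.

If two chambers share a wall in $v_w^\perp$, then by continuity their atoms both maximize every form in that wall. They therefore lie on a line parallel to $v_w$. No third vertex lies on this line, so they have opposite signs. The two signs thus correspond to the parity of the number of histories on which the threshold function is positive. Eight threshold functions are odd and six are even, a contradiction. Hence $\kappa=8$.
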